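\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\degen}{\mathrel{\rightsquigarrow}}
\newcommand{\FF}{\mathbb F}
\newcommand{\aQ}{\widetilde{\mathrm Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\title{Separation Along Linear Systems\\
and a Minimum-Cut Formula for Their Subrank Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We extend the separation problem treated in Proposition 2.1 of L\"u,
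\emph{Polynomial Separation of a Shared Tensor Leg and Matrix
Multiplication in Arbitrary Characteristic} (October 2026), to blocks
indexed by the solutions of a linear system, with any fixed number of
legs. Fix a rational system of dimension $d$ and minimum cut $c$. We
prove that the largest induced matching among its integer solutions of
size at most $n$ has $n^{c+o(1)}$ elements. Over every field, the tensor
of the system therefore has subrank $n^{c+o(1)}$, and $n^{d-c+o(1)}$
copies separate arbitrary blocks; this exponent is optimal.
A symplectic form of the argument shows that, over an algebraically
closed field, every graph or hypergraph tensor asymptotically restricts
to a hierarchy of unit tensors attaining all its pairwise minimum cuts
at once. For systems over a fixed prime field, our lower bound loses a
bounded factor per unit of cut, and in the defining characteristic some
such loss is necessary. Over $\mathbb C$ we remove it for codes: every
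indecomposable $\FF_q$-linear code of length at least two has asymptotic
subrank exactly $q$.
\end{abstract}

\section{The extension and its setting}

A sum of tensor blocks is separated when no two blocks share a variable.
OpenAI~\cite{OAI} and L\"u~\cite{Lu} separate blocks whose label is
visible on two of three legs, and Zhou~\cite{Zhou} allows further shared
legs. We treat labels that need not be visible on any leg. A label is a
solution of a system of linear equations, and each leg sees some of its
coordinates. Flattenings limit the number of blocks that one copy can
separate, and we show that the exponent of this limit is always attained.

A \emph{system} over a field $K$ is a subspace
$L\subseteq V=V_1\oplus\cdots\oplus V_k$, where $k\geq2$ and the
\emph{legs} $V_i$ are finite-dimensional. For $S\subseteq[k]$, let $L^S$
be the projection of $L$ to $V_S=\bigoplus_{i\in S}V_i$, and put
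$L_S=L\cap V_S$. A \emph{cut} is a nonempty proper subset $S$, with
complement $\bar S$. Its value is
\begin{equation}\label{eq:cut}
 c_L(S)=\dim\frac{L}{L_S\oplus L_{\bar S}}
 =\dim L^S-\dim L_S=\dim L^S+\dim L^{\bar S}-\dim L.
\end{equation}
The \emph{minimum cut} is $c(L)=\min_Sc_L(S)$. Direct sums are taken leg
by leg, so $c(L^{\oplus m})=mc(L)$.

Tensors are $k$-linear forms over a field $F$, which is unrelated to $K$.
As in~\cite{Lu}, we write $A\geq B$ for restriction, $A\degen B$ for
degeneration, and $A^{\oplus t}$ for a full direct sum of $t$ copies.
The subrank $\mathrm Q(A)$ is the size of the largest unit tensor to which
$A$ restricts, and $\aQ(A)=\sup_N\mathrm Q(A^{\otimes N})^{1/N}$.

Let $\Phi\subseteq V$ be finite. A \emph{block tensor on $\Phi$} is a sum
$A=\sum_{x\in\Phi}A_x$ whose $i$th space is a direct sum of sectors
indexed by elements of $V_i$, where $A_x$ reads only the sectors
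$x_1,\ldots,x_k$. If the sectors are lines and every block is the scalar
$1$, we write $A=T_\Phi$. A set $M\subseteq\Phi$ is an \emph{induced
matching} if each projection $M\to V_i$ is injective and the images
$M_i$ satisfy $\Phi\cap\prod_iM_i=M$. Deleting the other sectors then gives
\begin{equation}\label{eq:zero}
 A\geq\bigoplus_{x\in M}A_x .
\end{equation}

The matched sums of~\cite{Lu} belong to the system $\{(0,h,h)\}$, with
$c=0$. Polynomial multiplication belongs to $\{(a,b,a+b)\}$, with $c=1$,
and its large induced matchings come from Behrend's sets~\cite{Behrend}.
Matrix multiplication has $c=2$. There the matchings are those of Ruzsa
and Szemer\'edi~\cite{RS}, and the corresponding degeneration is
Strassen's~\cite{Str87}. For three legs, Strassen~\cite{Str91} determined
the asymptotic subrank of all tight tensors, building on~\cite{CW}.

For more legs, the closest earlier result is that of Vrana and
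Christandl~\cite{VC17}. They attain the minimum cut for hypergraph
tensors, that is, for systems whose equations only identify coordinates.
The lower bounds of~\cite{CVZ,VC19} apply to more general supports, but
they were not known to reach the minimum cut for arbitrary equations.

\section{Separation by triangular frames}

For a rational system $L\subseteq\bigoplus_i\mathbb Q^{d_i}$, let
$\Phi_n$ be the set of its points whose coordinates are integers in
$[-n,n]$. The system is fixed as $n\to\infty$.

\begin{theorem}[Separation along a linear system]\label{thm:main}
Let $L$ be a rational system, with $d=\dim L$ and $c=c(L)$. The largest
induced matching in $\Phi_n$ has size $n^{c+o(1)}$. Moreover, there are
integers $t_n=n^{d-c+o(1)}$ such that, over every field and for every
block tensor $A$ on $\Phi_n$,
\begin{equation}\label{eq:main}
 \boxed{\;
 \mathrm Q(T_{\Phi_n})=n^{c+o(1)},\qquad
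 A^{\oplus t_n}\geq\bigoplus_{x\in\Phi_n}A_x .\;}
\end{equation}
For $A=T_{\Phi_n}$ the exponent $d-c$ cannot be lowered, even if
degenerations are allowed.
\end{theorem}

Behrend's construction handles one equation in scalar unknowns. We
therefore look for about $c$ coordinates on each leg in which $L$ implies
a triangular list of such equations. Dividing each leg by its component
of a generic solution will usually supply one coordinate at the cost of
one unit of minimum cut. When this fails, the system will either split
into smaller systems or be solvable directly.

To measure the cost of such a division, put, for $x\in L$,
\[
 \kappa_x(S)=\dim\{t\in K^S:(t_ix_i)_{i\in S}\in L^S\}.
\]
Constant vectors $t$ always qualify, so $1\leq\kappa_x(S)\leq|S|$.
A \emph{generic point} of $L$ is a combination of a basis with
indeterminate coefficients. We extend scalars without changing notation.

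\begin{lemma}\label{lem:regular}
Let $L$ have at most $k$ legs. Call $x\in L$ \emph{regular} if
$\kappa_x(S)=1$ for every set $S$ of at least two legs with
$c(L^S)\geq2k^2$. A generic point of $L$ is regular. If $K=\FF_\ell$,
then $L$ has a regular point over $K$.
\end{lemma}

\begin{proof}
Fix such a set $S$, put $U=L^S$, and let $t\in K^S$ be nonconstant. Define
\[
 U_a=\{z\in U:tz,\ldots,t^az\in U\},
\]
and let $\delta$ be the codimension of $U_1$ in $U$. Since
$U_{a+1}=\{z\in U_a:t^az\in U_1\}$, the codimension of $U_{k-1}$ is at
most $(k-1)\delta$. Let $R\subset S$ be a level set of $t$. By Lagrange
interpolation, its indicator is a polynomial in $t$ of degree less than
$k$. Hence $U_{k-1}\subseteq U_R\oplus U_{S\setminus R}$, and
\eqref{eq:cut} gives $(k-1)\delta\geq2k^2$. Thus $\delta>2k$.

This also holds over an algebraic closure. As $t$ has at most $k$
parameters, the union of the spaces $U_1$ lies in a proper closed subset
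of $U$, which the projection of a generic point avoids. Over $\FF_\ell$
there are at most $(\ell+1)^k\leq\ell^{2k}$ pairs $(S,t)$, and each
excludes less than a fraction $\ell^{-2k}$ of $L$.
\end{proof}

Call $p\in K^k$ \emph{admissible} if $\sum_ip_i=0$ and
$p(S)=\sum_{i\in S}p_i$ is nonzero for every cut. A \emph{frame} of length
$s$ with weights $p$ consists of $x^1,\ldots,x^s\in V$ and
$r^1,\ldots,r^s\in V^\vee$ such that, on every leg $i$,
\begin{equation}\label{eq:frame}
 \ip{r_i^a}{x_i^a}=p_i,\qquad \ip{r_i^a}{x_i^b}=0\quad(a>b).
\end{equation}
These conditions survive adding earlier vectors to $x^b$, or later
covectors to $r^a$. The \emph{defect} is the larger of the dimensions
spanned by the $x^b$ in $V/L$ and by the $r^a$ in $V^\vee/L^\perp$.
A frame over an extension of $K$ is \emph{generic} if, for each $i$
separately, the $s\dim V_i$ coordinates of $x_i^1,\ldots,x_i^s$ are
algebraically independent over $K$. This is the property that will let us
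glue two frames along a leg.

\begin{lemma}\label{lem:frame}
Put $C_1=0$ and $C_k=2C_{k-1}+3k^2$. Suppose that $L$ projects onto each
of its $k$ legs, that $p$ is admissible, and that $0\leq s\leq c(L)$.
Over some extension of $K$ there is a generic frame with weights $p$,
length $s$, and defect at most $C_k$.
\end{lemma}

\begin{proof}
We use induction on $k$ and then on $s$, for all fields at once. Put
$\Delta=3k^2$. Note that $\dim V_i\geq c_L(\{i\})\geq s$.

\emph{Case 1: $s\leq\Delta$.} Take independent generic points $x^b$ of
$V$, and solve \eqref{eq:frame} on each leg. The defect is at most $s$.

\emph{Case 2: $\dim L^\perp\leq s+\Delta$.} The projection
$L^\perp\to V_i^\vee$ has rank $\dim V_i-\dim L_{\{i\}}\geq s$. After
passing to an infinite field, choose an $s$-dimensional subspace
$R\subseteq L^\perp$ on which all these projections are injective. Their
transposes are surjections $\pi_i:V_i\to R^\vee$. The space
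\[
 \{x\in V:\pi_1(x_1)/p_1=\cdots=\pi_k(x_k)/p_k\}
\]
projects onto every leg, and it lies in $R^\perp$ because $\sum_ip_i=0$.
Take $s$ independent generic points $x^b$ of it. The common values
$\pi_i(x_i^b)/p_i$ form a basis of $R^\vee$; let the $r^a$ be the dual
basis of $R$. This is a generic frame of defect at most
$\dim(R^\perp/L)=\dim L^\perp-s\leq\Delta$.

\emph{Case 3: some cut has $2\leq|S|\leq k-2$ and $c_L(S)\leq s+\Delta$.}
Make $E=L/(L_S\oplus L_{\bar S})$ into a new leg, and put
\[
 L_1=\{(x_S,[x]):x\in L\}\subseteq V_S\oplus E,\qquad
 L_2=\{(x_{\bar S},[x]):x\in L\}\subseteq V_{\bar S}\oplus E.
\]
If $(u,y)\in L_1$ and $(v,y)\in L_2$, then $(u,v)\in L$. For
$R\subseteq S$ we have $L_1^R=L^R$ and $(L_1)_R=L_R$. Every cut of $L_1$
is such a set $R$ or its complement, so $c(L_1)\geq s$. Likewise
$c(L_2)\geq s$. Give $E$ the weight $-p(S)$ in $L_1$ and $p(S)$ in $L_2$.
Both weight vectors are admissible. Both systems have fewer than $k$ legs
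and project onto each of them, so they have generic frames of length $s$
and defect at most $C_{k-1}$.

In each frame, the $E$-coordinates of the vectors freely generate a
rational function field over $K$. Amalgamate the two extensions over this
field. The frames then have the same, linearly independent,
$E$-components $y^1,\ldots,y^s$. Let $\rho_1^a,\rho_2^a$ be the
$E$-components of their covectors. By adding later covectors in each
frame, arrange that
\[
 \ip{\rho_1^a}{y^b}=-p(S)\delta_{ab},\qquad
 \ip{\rho_2^a}{y^b}=p(S)\delta_{ab}.
\]
Delete $E$ and join the remaining components. The result is a generic
frame on $V$.

A combination of its vectors lies in $L$ if the two corresponding
combinations lie in $L_1$ and $L_2$. This imposes at most $2C_{k-1}$
linear conditions on the coefficients. A combination
$\sum_a\xi_ar^a$ lies in $L^\perp$ if the corresponding combinations lie
in $L_1^\perp$ and $L_2^\perp$ and
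$\sum_a\xi_a(\rho_1^a+\rho_2^a)=0$. The last sum already annihilates every
$y^b$, so its vanishing imposes at most $\dim E-s\leq\Delta$ further
conditions. The defect is therefore at most $C_k$.

\emph{Case 4: none of the above holds.} Let $x^1$ be a generic point of
$L$, and write $\kappa=\kappa_{x^1}$. Lemma~\ref{lem:regular} gives
$\kappa([k])=1$. Let $L'$ be the image of $L$ in
$V'=\bigoplus_iV_i/\operatorname{span}(x_i^1)$. Then
$\dim(L')^S=\dim L^S-\kappa(S)$, and hence
\begin{equation}\label{eq:loss}
 c_{L'}(S)=c_L(S)+1-\kappa(S)-\kappa(\bar S).
\end{equation}
We claim that $c(L')\geq s-1$. Since $\kappa(S)+\kappa(\bar S)\leq k$,
only cuts with $c_L(S)<s+k$ need attention. As Case~3 fails, we may take
$S=\{i\}$. Then $\kappa(S)=1$, and it suffices to prove
$\kappa(\bar S)=1$.

Otherwise, Lemma~\ref{lem:regular} gives a partition of $\bar S$ into
nonempty sets $S_1,S_2$ with $c_{L^{\bar S}}(S_1)<2k^2$. Consequently
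\[
 \dim V_i+\dim L^{S_1}+\dim L^{S_2}-\dim L
 =c_L(S)+c_{L^{\bar S}}(S_1)<s+\Delta.
\]
By \eqref{eq:cut}, the left side is at least $c_L(S_1)$ and at least
$c_L(S_2)$. The failure of Case~3 forces both sets to be singletons.
The left side is then $\dim L^\perp$, and Case~2 holds. This contradiction
proves the claim.

Apply induction to $L'$ over $K(x^1)$, obtaining a frame
$\bar x^2,\ldots,\bar x^s$, $r^2,\ldots,r^s$. View its covectors as
elements of $V^\vee$ annihilating every $x_i^1$; then
$(L')^\perp\subseteq L^\perp$. Choose a linear section
$\sigma:V'\to V$ with $\sigma(L')\subseteq L$, and put
$x^b=\sigma(\bar x^b)+\tau_bx^1$ with new indeterminates $\tau_b$.
On each leg, $\tau_b$ supplies the one coordinate missing from
$\bar x_i^b$, so the required algebraic independence holds.

Finally, the image of $L^\perp$ under $r\mapsto(\ip{r_i}{x_i^1})_i$ is the
annihilator of $\{t:tx^1\in L\}$. Since $\kappa([k])=1$, it contains $p$.
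Let $r^1\in L^\perp$ be a preimage. We have a generic frame of length $s$,
and the defect has not increased.
\end{proof}

\begin{proposition}\label{prop:exact}
Let $L$ be a system over $K$, let $p$ be admissible, and let $\eps>0$.
For some $m\geq1$, the system $L^{\oplus m}$ has a frame over $K$ with
weights $p$, defect zero, and length at least $(c(L)-\eps)m$.
\end{proposition}

\begin{proof}
Replace each leg by the projection of $L$; covectors can be extended
afterwards. Apply Lemma~\ref{lem:frame} to $L^{\oplus m_0}$ with length
$m_0c(L)$, where $m_0\geq2C_k/\eps$. All but at most $C_k$ vectors can be
moved into the system by adding earlier vectors. All but at most $C_k$
covectors can be moved into its annihilator by adding later covectors.
Deleting the exceptional indices leaves defect zero and length
$s\geq(c(L)-\eps)m_0$.

Frames of defect zero are defined by polynomial equations over $K$. By
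the Nullstellensatz, one of length $s$ exists over a finite extension
$K'$. Let $\alpha_1,\ldots,\alpha_g$ be a $K$-basis of $K'$, with
coordinate functionals $\alpha_u^\vee$. As a system over $K$, the space
$L^{\oplus m_0}\otimes K'$ is $L^{\oplus m_0g}$. The vectors
$\alpha_ux^a$ and covectors $\alpha_u^\vee\circ r^a$, ordered first by
$a$, form a frame for it of length $sg$ and defect zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p=(1,\ldots,1,1-k)$ and a frame of length $s\geq(c-\eps)m$ from
Proposition~\ref{prop:exact}. Rescale it so that the $x^b$ are integral.
For any fixed $C$, Behrend's construction~\cite{Behrend,Ruzsa} gives a set
$B$ of $n^{1-o(1)}$ integers in $[0,n/C]$ in which
\begin{equation}\label{eq:behrend}
 y_1+\cdots+y_{k-1}=(k-1)y_k
 \quad\Longrightarrow\quad y_1=\cdots=y_k.
\end{equation}
For large $C$, the set
\begin{equation}\label{eq:matching}
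 M=\Bigl\{\sum_{b=1}^sy_bx^b:y_1,\ldots,y_s\in B\Bigr\}
\end{equation}
lies in $\Phi_n^m$. By \eqref{eq:frame}, the $x_i^b$ are independent on
each leg. Thus $|M|=|B|^s$, and all projections of $M$ are injective.

Suppose that $z\in L^{\oplus m}$ has components $z_i=\sum_by_{b,i}x_i^b$
with $y_{b,i}\in B$. Assume that $y_{b,i}$ is independent of $i$ for every
$b>a$. These indices contribute nothing to $\ip{r^a}{z}$, because
$\ip{r^a}{x^b}=0$. The indices $b<a$ contribute nothing by
\eqref{eq:frame}. Hence
\[
 0=\ip{r^a}{z}=\sum_ip_iy_{a,i},
\]
and \eqref{eq:behrend} makes $y_{a,i}$ independent of $i$. Descending
induction on $a$ gives $z\in M$, so $M$ is induced.

To return to one copy of $L$, map $(z^{(0)},\ldots,z^{(m-1)})$ to
$\sum_jD^jz^{(j)}$, where $D=C'n$ and $C'$ is a large integer depending on
integral equations for $L$. On integer vectors with entries in $[-n,n]$,
this map is injective on each leg. By uniqueness of balanced expansions
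in base $D$, the sum satisfies the equations only if every $z^{(j)}$ does.
We obtain an induced matching of size $n^{s-o(1)}$ in $\Phi_{D^m}$.
It stays induced in every larger box. As $\eps$ was arbitrary, $\Phi_n$
has an induced matching $M_n$ of size at least $n^{c-o(1)}$.

For the upper bound, let $S$ be a minimum cut. The points of $\Phi_n$
occupy $O(n^c)$ classes modulo $L_S\oplus L_{\bar S}$. If $x,y$ are in one
class, then so is $(x_S,y_{\bar S})$. Each class therefore contributes a
matrix of rank one to the flattening of $T_{\Phi_n}$ across $S$. Its rank
is $O(n^c)$, which bounds both the subrank and the matching size.
Since $|\Phi_n|=\Theta(n^d)$, separating $T_{\Phi_n}$ requires
$\Omega(n^{d-c})$ copies, also by degeneration.

Finally, $(M_n+z)\cap\Phi_n$ is an induced matching for every
$z\in\Phi_{2n}$. For uniformly random $z$, it contains any given point of
$\Phi_n$ with probability $|M_n|/|\Phi_{2n}|$. By a union bound,
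$n^{d-c+o(1)}$ such sets cover $\Phi_n$. Apply \eqref{eq:zero} to one copy
of $A$ for each set, and discard repeated blocks.
\end{proof}

The restriction only deletes variables, so the characteristic of $F$
plays no part. For example, $k$ linear maps $\mathbb Q^d\to\mathbb Q^a$ in
general position, with $a\leq d\leq(k-1)a$, define a system with $c=a$.
Any tensor with nonzero coefficients exactly on its set $\Phi_n$ has
subrank $n^{a-o(1)}$, although its legs have dimension only $O(n^a)$.

\section{The spectral comparison}

From now on, $F$ is algebraically closed. A \emph{tensor character}
$\lambda$ is a nonnegative function on $k$-tensors that takes the value
$1$ on the scalar tensor and respects restriction, direct sum and tensor
product. It is monotone under degeneration, by the interpolation argument
in~\cite[Section 1]{Lu}. Write $A\gtrsim B$ if $2^{o(N)}$ copies of
$A^{\otimes N}$ restrict to $B^{\otimes N}$. Strassen's
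duality~\cite{Str88} states that $A\gtrsim B$ if and only if
$\lambda(A)\geq\lambda(B)$ for every character, and that
$\aQ(A)=\min_\lambda\lambda(A)$.

Fix a prime $\ell$, and put
\[
 h=\lceil\ell/(k-1)\rceil,\qquad\text{so that}\qquad(k-1)(h-1)<\ell.
\]
The character inequality for matched sums in~\cite[Section 3]{Lu} has the
following counterpart.

\begin{corollary}\label{cor:character}
Let $L$ be a system over $\FF_\ell$ with minimum cut $c$. In any
characteristic, every block tensor $A$ on $L$ and every character satisfy
\begin{equation}\label{eq:character}
 \lambda(A)\geq\frac{h^c}{|L|}\sum_{x\in L}\lambda(A_x).
\end{equation}
In particular, $h^c\leq\aQ(T_L)\leq\ell^c$.
\end{corollary}

\begin{proof}
If $\ell<k$, then $h=1$, and \eqref{eq:character} follows from
$A\geq A_x$. Otherwise $(1,\ldots,1,1-k)$ is admissible; take a frame from
Proposition~\ref{prop:exact}. Some sphere about the origin contains a set
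$B$ of at least $h^N/(Nh^2)$ points of $\{0,\ldots,h-1\}^N$. For these
points, the equation in \eqref{eq:behrend} holds modulo $\ell$ only if it
holds over the integers. Strict convexity then gives its conclusion.

The argument following \eqref{eq:matching}, with $x^b\otimes y_b$ in place
of $y_bx^b$, gives an induced matching of size $|B|^s$ in
$L^{\oplus mN}$. Apply \eqref{eq:zero} to $A^{\otimes mN}$ and average
over all translates of this matching:
\[
 \lambda(A)^{mN}\geq|B|^s\Bigl(\frac1{|L|}\sum_x\lambda(A_x)\Bigr)^{mN}.
\]
Take roots, and let $N\to\infty$ and then $\eps\to0$. The upper bound
$\ell^c$ is a flattening rank.
\end{proof}

The order $\ell/k$ of the base cannot be improved uniformly in $F$.
The equation $x_1+\cdots+x_k=0$ has $c=1$. In characteristic $\ell$, the
slice-rank method bounds the asymptotic subrank of its tensor by
\begin{equation}\label{eq:slice}
 \min_{0<u\leq1}u^{-(\ell-1)/k}(1+u+\cdots+u^{\ell-1})=O(1+\ell/k);
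\end{equation}
see~\cite{LS}. For $k\geq3$ this minimum is strictly less than $\ell$.

\section{The consequence for stabilizer and graph tensors}

The separation in~\cite{Lu} leaves a dot product between the two
better-connected legs. We now retain surplus of this kind on every set of
legs. Let $\langle n\rangle_S$ be the unit tensor of size $n$ on the legs
in $S$, with a line on each other leg. For a nonnegative integer function
$e$ on cuts with $e(S)=e(\bar S)$, put
\[
 e_{ij}=\min\{e(S):i\in S,\ j\notin S\},\qquad e_{ii}=\infty.
\]
The relation $e_{ij}\geq t$ is an equivalence relation. Let $\mathcal P_t$
be the set of its classes with at least two elements. These classes form
the hierarchy of Gomory and Hu~\cite{GH}, and we define
\[
 G_e(n)=\bigotimes_{t\geq1}\ \bigotimes_{S\in\mathcal P_t}\langle n\rangle_S.
\]
Exactly $e_{ij}$ of its factors contain both $i$ and $j$.

We recall the standard stabilizer formalism; see~\cite{Gross}. It needs
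only a primitive $\ell$th root of unity in $F$, where $\ell$ is an odd
prime. The Weyl operators on a leg of dimension $\ell^{d_i}$ are indexed
by the symplectic space $W_i=\FF_\ell^{2d_i}$. A \emph{stabilizer tensor}
is a common eigenvector $\psi$ of the product operators indexed by a
Lagrangian $\Lambda\subseteq\bigoplus_iW_i$. The Lagrangian determines
$\psi$ up to a scalar and Weyl operators on the legs. Inside $W_S$, the
spaces $\Lambda_S$ and $\Lambda^S$ are symplectic complements, and the
flattening across $S$ has rank $\ell^{e(S)}$, where
\begin{equation}\label{eq:entropy}
 e(S)=\dim\Lambda^S-\sum_{i\in S}d_i=\sum_{i\in S}d_i-\dim\Lambda_S.
\end{equation}
If $X$ is isotropic, the projection of $\psi$ to a joint eigenspace of $X$
is nonzero exactly when the eigenvalues agree on $X\cap\Lambda$. It is
then a stabilizer tensor with Lagrangian
\begin{equation}\label{eq:reduce}
 \Lambda'=(\Lambda\cap X^\perp)+X.
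\end{equation}

\begin{theorem}\label{thm:stabilizer}
Let $\ell$ be an odd prime different from the characteristic of $F$, and
put $h=\lceil\ell/(k-1)\rceil$. Every stabilizer tensor $\psi$ with cut
function $e$ satisfies
\[
 \boxed{\;\psi\gtrsim G_e(h).\;}
\]
In particular, $h^{\min e}\leq\aQ(\psi)\leq\ell^{\min e}$.
\end{theorem}

\begin{proof}
We prove $\lambda(\psi)\geq\ell^{-O_k(1)}\lambda(G_e(h))$ for every
character. Applying this to $\psi^{\otimes N}$ removes the constant,
because $G_{Ne}(h)=G_e(h)^{\otimes N}$. Keep $k$ and $h$ fixed. We treat
tensors placed on a subset $I$ of the legs, by induction on $|I|$, and take
all cuts inside $I$. The case $|I|=1$ is trivial.

Suppose first that $\min e\geq3k^2$. Choose a regular point $x$ of the
system $\Lambda$ by Lemma~\ref{lem:regular}, and put $\kappa=\kappa_x$ and
$X=\bigoplus_{i\in I}\operatorname{span}(x_i)$. As $c_\Lambda=2e$, we have
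$\kappa(I)=1$. Thus every $x_i$ is nonzero, and $x$ spans $X\cap\Lambda$.
The eigenspaces of the operators indexed by the $x_i$ make $\psi$ a block
tensor on $\{u\in\FF_\ell^I:\sum_iu_i=0\}$. Every block is a copy of one
stabilizer tensor $\psi'$, with Lagrangian \eqref{eq:reduce}.

Number the legs of $I$ from $1$ to $f+1$. Keep the labels $0\leq u_i<h$
for $i\leq f$, and write $u_{f+1}=-w$ with $0\leq w<\ell$. Then
$w=u_1+\cdots+u_f$ as integers. As in~\cite{Str87}, we use quadratic
weights. Give the labels the weights $fu_i^2$ and $-w^2$, whose total is
$\sum_{i<j\leq f}(u_i-u_j)^2$. The blocks of weight zero give
\begin{equation}\label{eq:peel}
 \psi\degen\langle h\rangle_I\otimes\psi'.
\end{equation}

We next compute the new cuts. The space $\Lambda_0=\Lambda\cap X^\perp$
has codimension $|I|-1$ in $\Lambda$. Its intersection with
$\Lambda_{\bar S}$ has codimension $|\bar S|-\kappa(\bar S)$ in
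$\Lambda_{\bar S}$. Hence
\[
 \dim\Lambda_0^S=\dim\Lambda^S-|S|+1-\kappa(\bar S).
\]
Adding $X_S$ raises this dimension by at least $|S|-\kappa(S)$. It raises
it by at most $|S|-1$, since $x\in\Lambda_0$. Therefore
\begin{equation}\label{eq:symloss}
 e(S)+1-\kappa(S)-\kappa(\bar S)\leq e'(S)\leq e(S)-1.
\end{equation}
Let $S$ contain $i$ but not $j$. If $e(S)\geq e_{ij}+k$, then
$e'(S)\geq e_{ij}-1$ follows at once. Otherwise, for every proper subset
$R\subset S$ containing $i$,
\[
 c_{\Lambda^S}(R)=e(R)+e(S\setminus R)-e(S)
 >e_{ij}+3k^2-(e_{ij}+k)\geq2k^2.
\]
Regularity gives $\kappa(S)=1$, and likewise $\kappa(\bar S)=1$.
Thus $e'_{ij}=e_{ij}-1$ for all distinct $i,j\in I$, so
$G_e(h)=\langle h\rangle_I\otimes G_{e'}(h)$. By repeating
\eqref{eq:peel}, we may assume without any loss that some cut has
$e(S)<3k^2$.

For this cut, extend $\Lambda_S$ to a Lagrangian $\Lambda_S\oplus X$ of
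$W_S$, so that $\dim X=e(S)$. The Lagrangian \eqref{eq:reduce} now splits
across $S$, and its tensor is a product $\psi_1\otimes\psi_2$ of stabilizer
tensors on $S$ and $\bar S$. The projection is a linear combination of
$|X|$ product operators. Hence
\[
 \ell^{3k^2}\lambda(\psi)\geq\lambda(\psi_1)\lambda(\psi_2).
\]
The intersection $\Lambda\cap\Lambda'$ has codimension less than $3k^2$ in
both spaces. By \eqref{eq:entropy}, each $e_{ij}$ changes by less than
$3k^2$. So $\mathcal P_t$ changes for at most $3k^4$ values of $t$, and
each level contributes between $1$ and $\ell^k$ to $\lambda(G_e(h))$.
The new hierarchy is the union of the hierarchies of $\psi_1$ and
$\psi_2$. Induction completes the proof.
\end{proof}

For a hypergraph $H$ on $[k]$, with repeated edges allowed, put
$T_H(n)=\bigotimes_{S\in H}\langle n\rangle_S$. Here the prime is ours to
choose, and the loss disappears.

\begin{corollary}\label{cor:graphs}
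Let $F$ be algebraically closed of any characteristic, let $n\geq2$, and
let $e(S)$ count the edges of $H$ crossing $S$. Then
$T_H(n)\gtrsim G_e(n)$. In particular, for sets
$S_1\supseteq\cdots\supseteq S_u$ of at least two legs,
\[
 T_H(n)\gtrsim\langle n\rangle_{S_1}\otimes\cdots\otimes\langle n\rangle_{S_u}
\]
if and only if no flattening rank on the right exceeds that on the left.
\end{corollary}

\begin{proof}
By monotonicity and multiplicativity,
$\lambda(\langle n\rangle_S)=n^{\delta_S}$ with $\delta_S$ independent of
$n$. Thus $\lambda(T_H(n))=n^\alpha$ and $\lambda(G_e(n))=n^\gamma$.
For large primes $\ell$, the tensor $T_H(\ell)$ is a stabilizer tensor with
cut function $e$. Theorem~\ref{thm:stabilizer} gives
$\ell^\alpha\geq(\ell/(k-1))^\gamma$, whence $\alpha\geq\gamma$.

The flattening condition in the second statement is necessary. If it
holds, then $e_{ij}\geq t$ for $i,j\in S_t$, since a cut separating them
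crosses $S_1,\ldots,S_t$. So $S_t$ lies in a class of $\mathcal P_t$, whose
unit tensor restricts to $\langle n\rangle_{S_t}$.
\end{proof}

The factors of $G_e(n)$ involving all legs are those extracted
in~\cite{VC17}. The corollary shows that all the other factors can be
obtained at the same time. For instance, $K_{2,3}$ yields two unit tensors
on all five legs together with a dot product between its two vertices of
degree three.

\section{The consequence in characteristic zero}

We return to a fixed finite field, with one coordinate on each leg.
A system $L\subseteq\FF_q^k$ is then a linear code. It has $c(L)=1$
exactly when it is \emph{indecomposable}, that is, not a direct sum across
any cut. The loss in Corollary~\ref{cor:character} comes from addition in
a group of bounded exponent. Over $\mathbb C$ we can use multiplication
instead, because tensor powers of $T_L$ have large cyclic symmetry groups.

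We need the following case of the equidistribution theorem of Forey,
Fres\'an and Kowalski~\cite{FFK}, obtained by applying it to the shifted
and Tate-twisted constant sheaf of $U$. Let $U$ be a smooth, geometrically
irreducible, closed subvariety of a split torus $G$ over $\FF_q$. For a
group character $\chi$ of $G(\FF_{q^m})$, put
\[
 \Sigma_m(\chi)=(-q^{-m/2})^{\dim U}\sum_{x\in U(\FF_{q^m})}\chi(x).
\]
On average over $m\leq N$ and uniformly chosen $\chi$, these sums converge
in distribution, as $N\to\infty$, to the trace of a Haar-random element of
a compact subgroup of $\mathrm U(r)$. Here $r$ is $(-1)^{\dim U}$ times
the Euler characteristic of $U$. If $r>0$, the trace is nonzero near the
identity. Testing against $\min(1,|z|)$ then gives $\eta>0$ such that, for
infinitely many $m$, at least a fraction $\eta$ of the sums are nonzero.

\begin{theorem}\label{thm:codes}
Let $L\subseteq\FF_q^k$ be an indecomposable linear code, with $k\geq2$.
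Over $\mathbb C$,
\[
 \boxed{\;\aQ(T_L)=q.\;}
\]
\end{theorem}

\begin{proof}
The upper bound is the dimension of a leg. For the lower bound, identify
$T_L^{\otimes m}$ with the tensor of $L\otimes\FF_{q^m}$. Let $G$ be the
torus of points of $\mathbb P^{k-1}$ with nonzero coordinates, and put
$U=\mathbb P(L)\cap G$. This is the complement of a hyperplane arrangement
in $\mathbb P(L)$. Its signed Euler characteristic $r$ is the beta
invariant of the matroid of $L$. That matroid is connected, so $r>0$ by
Crapo's theorem~\cite{Crapo}.

On each leg, delete the coordinate indexed by $0$ and take the Fourier
transform on $\FF_{q^m}^\times$. The coefficient at
$\chi=(\chi_1,\ldots,\chi_k)$ vanishes unless $\prod_i\chi_i=1$, since the
code is invariant under scaling. When the product is $1$, the tuple is a
character of $G(\FF_{q^m})$, and the coefficient is a nonzero multiple of
$\Sigma_m(\chi)$. For infinitely many $m$, the new support is therefore a
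subset of density at least $\eta$ in
\[
 Z=\{u\in(\mathbb Z/(q^m-1))^k:u_1+\cdots+u_k=0\}.
\]
Choose $q^{m-o(m)}$ integers in $[0,(q^m-1)/k)$ satisfying
\eqref{eq:behrend}. As $y$ ranges over them, the points
$(y,\ldots,y,-(k-1)y)$ form an induced matching in $Z$. Some translate of
it has at least a fraction $\eta$ of its points in the support. Hence
$\mathrm Q(T_L^{\otimes m})\geq\eta q^{m-o(m)}$ for these $m$, and taking
roots proves the theorem.
\end{proof}

For example, the graph state of a connected bipartite graph with at least
two vertices is locally equivalent to the tensor of an indecomposable
binary code. It therefore has asymptotic subrank $2$: stochastic local
operations distill one GHZ state per copy. The theorem also applies to the
tensor of $k$-term progressions in $\FF_\ell$, for $2\leq k\leq\ell$.

By \eqref{eq:slice}, Theorem~\ref{thm:codes} can fail when the
characteristic of the tensor field divides $q$. We have not determined
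whether $\aQ(T_L)=\ell^{c(L)}$ holds over $\mathbb C$ for a fixed prime
$\ell$ and legs of arbitrary dimension. In that case our result remains the
two-sided bound of Corollary~\ref{cor:character}.

\begin{thebibliography}{99}
\small
\bibitem{Behrend} F.~A. Behrend, On sets of integers which contain no three
terms in arithmetical progression, \emph{Proc. Natl. Acad. Sci. USA} 32 (1946).
\bibitem{CVZ} M. Christandl, P. Vrana and J. Zuiddam, Asymptotic tensor rank
of graph tensors: beyond matrix multiplication, \emph{Comput. Complexity} 28 (2019).
\bibitem{CW} D. Coppersmith and S. Winograd, Matrix multiplication via
arithmetic progressions, \emph{J. Symbolic Comput.} 9 (1990).
\bibitem{Crapo} H.~H. Crapo, A higher invariant for matroids,
\emph{J. Combin. Theory} 2 (1967).
\bibitem{FFK} A. Forey, J. Fres\'an and E. Kowalski, \emph{Arithmetic Fourier
transforms over finite fields: generic vanishing, convolution, and
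equidistribution}, arXiv:2109.11961.
\bibitem{GH} R.~E. Gomory and T.~C. Hu, Multi-terminal network flows,
\emph{J. Soc. Indust. Appl. Math.} 9 (1961).
\bibitem{Gross} D. Gross, Hudson's theorem for finite-dimensional quantum
systems, \emph{J. Math. Phys.} 47 (2006).
\bibitem{LS} L.~M. Lov\'asz and L. Sauermann, A lower bound for the
$k$-multicolored sum-free problem in $\mathbb Z_m^n$,
\emph{Proc. Lond. Math. Soc.} 119 (2019).
\bibitem{Lu} H. L\"u, \emph{Polynomial Separation of a Shared Tensor Leg and
Matrix Multiplication in Arbitrary Characteristic}, arXiv:2610.18914.
\bibitem{OAI} OpenAI, \emph{An Upper Bound of $9/4$ for the Matrix
Multiplication Exponent}, preprint, October 2, 2026.
\bibitem{Ruzsa} I.~Z. Ruzsa, Solving a linear equation in a set of
integers~I, \emph{Acta Arith.} 65 (1993).
\bibitem{RS} I.~Z. Ruzsa and E. Szemer\'edi, Triple systems with no six points
carrying three triangles, \emph{Colloq. Math. Soc. J\'anos Bolyai} 18 (1978).
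\bibitem{Str87} V. Strassen, Relative bilinear complexity and matrix
multiplication, \emph{J. Reine Angew. Math.} 375/376 (1987).
\bibitem{Str88} V. Strassen, The asymptotic spectrum of tensors,
\emph{J. Reine Angew. Math.} 384 (1988).
\bibitem{Str91} V. Strassen, Degeneration and complexity of bilinear maps:
some asymptotic spectra, \emph{J. Reine Angew. Math.} 413 (1991).
\bibitem{VC17} P. Vrana and M. Christandl, Entanglement distillation from
Greenberger--Horne--Zeilinger shares, \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{VC19} P. Vrana and M. Christandl, Distillation of
Greenberger--Horne--Zeilinger states by combinatorial methods,
\emph{IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{Zhou} H. Zhou, \emph{Asymptotic Rank of Weighted Graph Tensors via
Completely Positive Bounds}, arXiv:2610.34273.
\end{thebibliography}

\end{document}
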